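# Totally unimodular and balanced formulations for the multilinear polytope of beta-acyclic hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Pia and Khajavirad gave a polynomial-size extended formulation for the multilinear polytope of $\beta$-acyclic hypergraphs, and observed that neither total unimodularity nor balancedness explains its integrality. We ask whether some other polynomial-size formulation has one of these properties. For balancedness the answer is yes: the polytope is a projection of a polynomial-size set partitioning polytope with a balanced matrix. For total unimodularity the answer is no. With $N$ nodes and edges and rank $r\ge(\log N)^{12}$, the smallest totally unimodular formulation with integral data has size $N^{\Theta(\log r)}$ in the worst case. For $\gamma$-acyclic hypergraphs, polynomial size suffices.

## 1 Introduction

Binary polynomial optimization asks for the maximum of a polynomial over the vertices of the unit cube. As in [10], we record the monomials in a hypergraph $G=(V,E)$, whose edges are distinct subsets of $V$ with at least two nodes. The *rank* of $G$ is the size of a largest edge. With one variable per monomial, the problem becomes that of maximizing a linear function over the *multilinear set*
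$$
\mathcal S_G=\Big\{z\in\{0,1\}^{V\cup E}: z_e=\prod_{v\in e}z_v\ \ \forall e\in E\Big\}.
$$
Its convex hull is the *multilinear polytope* $\mathrm{MP}_G$. We write $N:=|V|+|E|$, $[k]:=\{1,\dots,k\}$, $z_{\{v\}}:=z_v$ and $z_\emptyset:=1$. The base of $\log$ is two.

### 1.1 The multilinear polytope and integral systems

The standard degrees of hypergraph acyclicity are, from the most to the least restrictive, Berge-, $\gamma$-, $\beta$- and $\alpha$-acyclicity. Explicit descriptions of $\mathrm{MP}_G$ are given in [5, 11] for Berge-acyclic hypergraphs and in [11] for $\gamma$-acyclic hypergraphs. In [9], the authors prove that optimization is strongly NP-hard in the $\alpha$-acyclic case.

In [12], the authors settle the $\beta$-acyclic case with an extended formulation that has at most $(3r-4)|V|+4|E|$ inequalities, where $r$ is the rank. Each inequality has at most four nonzero coefficients, all equal to $\pm1$. One might therefore expect integrality to follow from one of the two classical criteria, total unimodularity and balancedness. The authors point out that neither applies. Their Examples 1 and 2 exhibit subdeterminants equal to $-2$, and their four-term inequalities have the wrong right-hand side for the theory of balanced matrices. These observations concern one particular system, and they lead to the following question.

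*Does the multilinear polytope of a $\beta$-acyclic hypergraph have some polynomial-size formulation that is totally unimodular, or one that is balanced?*

Later work does not decide this. In [7], the authors use knowledge compilation to obtain a polynomial-size system that is totally dual integral. In [8], the authors derive network flow formulations of $\mathrm{MP}_G$ from ordered decision diagrams, and leave open whether their diagrams have polynomial size for $\beta$-acyclic hypergraphs.

The closest lower bounds concern much narrower models. In [6], the author proves exponential lower bounds for structured circuits representing $\beta$-acyclic CNF formulas; these circuits include ordered decision diagrams. In [14], the authors prove lower bounds for uncapacitated flow formulations. Their basic hard example, the bipartite perfect matching polytope, is itself defined by a small totally unimodular system.

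### 1.2 Our contribution

We answer both parts of the question, in the following setting.

**Definition 1.** A *TU formulation* of a polytope $P$ is a representation
$$P=\{Cx+c: Ax\le b\},$$
where $A$ is totally unimodular and $b,C,c$ are integral. Its *size* is the number of rows of $A$. We denote the minimum size by $\mathrm{tu}(P)$.

The integrality of $b,C,c$ is what allows one to deduce from total unimodularity that $P$ is integral. No bound is placed on their entries, and the equations $z=Cx+c$ need not be part of the totally unimodular system. The definition covers decision diagrams, flows with integral capacities, and systems of difference constraints with integral bounds, each followed by any integral affine map.

Our main result is that polynomial size cannot be achieved.

**Theorem 1.** *Let $\tau(N,r)$ be the maximum of $\mathrm{tu}(\mathrm{MP}_G)$ over all $\beta$-acyclic hypergraphs of rank at most $r$ with $|V|+|E|\le N$. There are constants $c_1,c_2>0$ such that, for all sufficiently large $N$ and all $r$ with $(\log N)^{12}\le r\le N$,*
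$$N^{c_1\log r}\le\tau(N,r)\le N^{c_2\log r}.$$
*The upper bound holds for every $r\ge2$, and is attained by a network flow formulation.*

Without a restriction on the rank, the worst-case size is thus $N^{\Theta(\log N)}$. In particular, the question in [8] has a negative answer, and it stays negative when decision diagrams are replaced by arbitrary TU formulations.

Balanced matrices behave differently. A $0/1$ matrix is *balanced* if it has no square submatrix of odd order with exactly two ones in each row and column. For such a matrix, the polyhedron $\{x\ge0:Ax=\mathbf 1\}$ is integral [4, 15].

**Theorem 2.** *Given a $\beta$-acyclic hypergraph $G$, one can construct in polynomial time a balanced $0/1$ matrix $A$ and an integral matrix $C$ such that*
$$\mathrm{MP}_G=\{Cx: Ax=\mathbf 1,\ x\ge0\}.$$

The third result shows that $\beta$-acyclicity is the first degree of acyclicity at which total unimodularity fails.

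**Theorem 3.** *If $G$ is $\gamma$-acyclic, then $\mathrm{tu}(\mathrm{MP}_G)\le N^{O(1)}$, regardless of the rank.*

Since integral maps can be composed, Theorems 1 and 2 also separate the two classical criteria from each other.

**Corollary 1.** *For infinitely many $M$, there is a balanced $0/1$ matrix with at most $M$ rows and columns whose set partitioning polytope $P$ satisfies $\mathrm{tu}(P)\ge M^{\Omega(\log M)}$.*

The lower bound in Theorem 1 has two limitations. Its proof uses the integrality of the data, so we make no claim about projections by arbitrary real maps. We also do not know whether the exponent $\log r$ is optimal for fixed $r$.

**Outline.** In Section 2 we describe $\mathcal S_G$ by a recursion, which we turn into a network in Section 3. In Section 4 we prove Theorems 2 and 3. Section 5, which can be read independently, contains the lower bound and completes the proof of Theorem 1.

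## 2 A recursion for the multilinear set

The recursion in this section adapts the component structure found in [6] for $\beta$-acyclic formulas, which was applied to multilinear sets in [7]. We include proofs because we need its precise form.

Let $G$ be $\beta$-acyclic, and let $\mathcal F:=E\cup\{\{v\}:v\in V\}$, so that $|\mathcal F|=N$. For a set $e$ of integers, let $e_{\ge u}:=\{v\in e:v\ge u\}$, and define $e_{>u}$ likewise. By the nest point characterization [13], $\beta$-acyclicity is equivalent to the existence of a numbering $V=[n]$ such that
$$
\text{for each } u\in[n],\text{ the sets } e_{\ge u}\text{ with } u\in e\in\mathcal F\text{ form a chain.}\tag{1}
$$
Order $\mathcal F$ by letting $e<f$ if the largest node in the symmetric difference of $e$ and $f$ belongs to $f$. Then (1) gives
$$
e\le f,\quad u\in e\cap f\quad\Longrightarrow\quad e_{\ge u}\subseteq f.\tag{2}
$$

For $u\in\{0,\dots,n\}$, call two members of $\mathcal F$ *$u$-adjacent* if they share a node in $[u]$. This defines *$u$-connected* subfamilies and the *$u$-components* of a subfamily.

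**Lemma 1.** *If $K\subseteq\mathcal F$ is $u$-connected, then $e_{\ge u}\subseteq\max K$ for every $e\in K$.*

*Proof.* We use induction on $u$. For $u=0$, the family $K$ has one member. Let $u\ge1$, and let $K_1,\dots,K_p$ be the $(u-1)$-components of $K$. If $p=1$, the induction hypothesis applies. Otherwise each $K_i$ has a member containing $u$, so $u\in\max K_i$ by induction. For $e\in K_i$, induction and (2) give $e_{\ge u}\subseteq(\max K_i)_{\ge u}\subseteq\max K$. ∎

We define *blocks* recursively. The *root blocks* are the pairs $(K,n)$, where $K$ is an $n$-component of $\mathcal F$. Given a block $(K,u)$ with $u\ge1$, let
$$K^1:=K,\qquad K^0:=\{e\in K:u\notin e\}.$$
For $a\in\{0,1\}$, the *$a$-children* of $(K,u)$ are the blocks $(K',u-1)$, where $K'$ is a $(u-1)$-component of $K^a$.

**Lemma 2.** *Let $(K,u)$ be a block and let $f=\max K$. Then:*

1. *$K$ is a $u$-component of $\{e\in\mathcal F:e_{>u}\subseteq f\}$;*
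2. *$K$ contains every $u$-connected family $L$ with $L\cap K\neq\emptyset$ and $\max L\le f$.*

*In particular, there are at most $(n+1)N$ blocks.*

*Proof.* By downward induction on $u$, there is a set $Z\subseteq[n]\setminus[u]$ such that $K$ is a $u$-component of $\{e\in\mathcal F:e\cap Z=\emptyset\}$. This family contains the one in the first statement, which contains $K$ by Lemma 1. The first statement follows, and it shows that $f$ and $u$ determine the block. For the second statement, apply Lemma 1 to $K\cup L$ and use the first. ∎

For a block $(K,u)$ and $\zeta\in\{0,1\}^{[u]}$, consider the vector in $\{0,1\}^{\mathcal F}$ whose entry $e$ is $\prod_{v\in e\cap[u]}\zeta_v$ for $e\in K$, and zero for $e\notin K$. Let $\mathcal S(K,u)$ be the set of these vectors. Then $\mathcal S(\{f\},0)$ consists of the unit vector $\chi^f$. Distinct $u$-components involve disjoint sets of variables $\zeta_v$. Distinguishing the two values of $\zeta_u$, we obtain
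$$
\mathcal S_G=\sum_{B\text{ root block}}\mathcal S(B),\qquad
\mathcal S(K,u)=\bigcup_{a\in\{0,1\}}\ \sum_{B\text{ an }a\text{-child of }(K,u)}\mathcal S(B)\quad(u\ge1).\tag{3}
$$
These are Minkowski sums, and an empty sum is $\{0\}$. We list the root blocks, and each set of $a$-children, in a fixed order of nondecreasing $|K|$.

## 3 A network flow formulation

To turn (3) into a network, we keep the unfinished blocks on a stack and treat small blocks first. This device is used in [3] to simulate circuits by branching programs, and on its own it gives size $N^{O(\log N)}$. The next lemma reduces the exponent to $O(\log r)$.

Fix $e_0\in\mathcal F$ and an integer $i\ge0$. A triple $(K,u,a)$ is *light for $e_0$ at scale $i$* if $(K,u)$ is a block with an $a$-child $(K',u-1)$ such that
$$e_0\in K',\qquad 2^i\le|K'|<2^{i+1},\qquad |K|\ge2|K'|.$$

**Lemma 3.** *If $G$ has rank at most $r$, then at most $2r^2$ triples are light for $e_0$ at scale $i$.*

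*Proof.* In a light triple $(K,u,a)$, some member of $K$ contains $u$, since otherwise $K'=K$. Hence $u\in\max K$ by Lemma 1. For fixed $u$, condition (1) leaves at most $r$ possibilities for $(\max K)_{>u}$. By Lemma 2, this set and $e_0$ determine $K$. Thus each $u$ occurs in at most $2r$ light triples.

Choose a light triple $(K,u,a)$ with $u$ minimum, and let $f=\max K$. Since $u\in f$ and $|f|\le r$, it remains to prove that $\bar u\in f$ for each light triple $(\bar K,\bar u,\bar a)$ with $\bar u>u$.

Suppose first that $f>\max\bar K$. Let $L$ be the $(\bar u-1)$-component of $\bar K$ containing $e_0$. The family $\bar K$ is $\bar u$-connected and has a member containing $\bar u$, so $L$ has such a member too. Now $K\cup L$ is $(\bar u-1)$-connected with maximum $f$, and Lemma 1 gives $\bar u\in f$.

Suppose next that $f\le\max\bar K$, so that $K\subseteq\bar K$ by Lemma 2. If $\bar u\notin f$, then no member of $K$ contains $\bar u$, by Lemma 1. Hence $K$ lies within the $\bar a$-child of $(\bar K,\bar u)$ that contains $e_0$. This child has fewer than $2^{i+1}$ members, whereas $|K|\ge2^{i+1}$, a contradiction. ∎

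**Proposition 1.** *If $G$ is $\beta$-acyclic of rank at most $r$, then $\mathrm{MP}_G$ has a TU formulation, given by a network flow, of size $O\big(N^2(2r^2+1)^{\log N}\big)$.*

*Proof.* The vertices of the network are lists of blocks. The source is the list of root blocks, and the sink is the empty list. Consider a list with first block $(K,u)$.

- If $u=0$, then $K=\{f\}$. One arc, with label $\chi^f$, deletes the first block.
- If $u\ge1$, then for each $a\in\{0,1\}$ one arc, with label $0$, replaces the first block by its list of $a$-children.

We keep only the lists reachable from the source. The network is acyclic, because the sum of $(u+1)|K|$ over the list decreases along each arc. By (3), the label sums of the source–sink paths form exactly $\mathcal S_G$. Thus $\mathrm{MP}_G$ is the image of the unit flow polytope under the matrix of labels.

We now count the lists. Let $B$ be the first block of a reachable list, and let $e_0$ be the largest member of its family. Consider the chain of replacements leading from a root block to $B$. The rest of the list consists of the later siblings of the blocks on this chain, including the later root blocks. The latter are determined by $e_0$.

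A replacement leaves a later sibling only if the child containing $e_0$ is not last, and then the corresponding triple is light for $e_0$. The triple and $e_0$ determine these siblings. The size of the family at least halves at each light replacement, so the light triples on the chain have distinct scales. There are at most $\log N$ scales. By Lemmas 2 and 3, there are at most $(n+1)N(2r^2+1)^{\log N}$ nonempty lists, and each has at most two outgoing arcs. ∎

## 4 Tree programs and balanced formulations

A *tree program* consists of a tree $T$ with at least two nodes, a set of *states* $[k_t]$ for each node $t$, a set of *allowed* state pairs for each edge of $T$, and an integral vector $c_{t,s}$ for each node $t$ and state $s$. A choice of states $\rho$ is *feasible* if it induces an allowed pair on every edge. The program *generates* the set of vectors $\sum_tc_{t,\rho(t)}$ with $\rho$ feasible.

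### 4.1 Formulations for tree programs

Compact formulations for such dynamic programs are well known [22]. The usual one equates the marginals of the state of $t$ on the edges at $t$. We equate cumulative marginals instead, which makes the matrix balanced.

**Proposition 2.** *The convex hull of the set generated by a tree program equals $\{Cx:Ax=\mathbf 1,\ x\ge0\}$, where $A$ is a balanced $0/1$ matrix, $C$ is integral, and both can be constructed in polynomial time.*

*Proof.* Introduce a variable $x_{tt',\alpha}$ for each edge $tt'$ and each allowed pair $\alpha$ on it. Introduce also a variable $w_{t,s}$ for each $t$ and $s\in[k_t-1]$, and set $w_{t,k_t}:=0$. For each node $t$, neighbor $t'$ and state $s\in[k_t]$, row $(t,t',s)$ is the equation
$$
\sum_{\alpha:\ \alpha(t)\le s}x_{tt',\alpha}+w_{t,s}=1.\tag{4}
$$
In a nonnegative integral solution, the rows with $s=k_t$ select one pair on each edge. The other rows say that all selected pairs at $t$ give $t$ the same state. Thus integral solutions correspond to feasible choices of states. The generated vector is an integral linear function of $x$, since the state of $t$ can be read on any one edge at $t$. It remains to prove that the matrix of (4) is balanced.

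Consider a connected square submatrix of order $q\ge3$ with two ones in each row and column. We view it as a cycle of rows linked by columns, and show that $q$ is even. We use the fact that, for fixed $t,t'$, the rows $(t,t',s)$ have nested supports on the $x$-columns.

Suppose that the first index $t$ is not constant along the cycle. Since $T$ is a tree, the cycle crosses some edge $tt'$ through two different $x$-columns. Each of these lies in exactly one row of the cycle of the form $(t,t',\cdot)$. By nestedness, it is the same row for both columns. The same holds for the rows $(t',t,\cdot)$, so $q=2$, a contradiction.

Thus all rows of the cycle have the same first index $t$. Suppose that a row $(t,t',s)$ meets two $x$-columns of the cycle. Then its two neighboring rows have the form $(t,t',\cdot)$, and each contains a column that the other does not. This contradicts nestedness. Every row has at most one $w$-column, so $x$-columns and $w$-columns alternate along the cycle. Hence $q$ is even. ∎

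We also need the standard simulation of a tree program by a network.

**Lemma 4.** *If every node of a tree program has at most $k$ states, then the convex hull of the generated set has a TU formulation of size $O(|T|\,k^{\log|T|+2})$.*

*Proof.* Root $T$ and visit it in depth-first order, always entering a largest child subtree last. Call a visited node *active* if it has an unvisited child. Besides the current node, the active nodes are ancestors at which the subtree size at least halves on the way to the current node. Hence at most $\log|T|+1$ nodes are active at any time.

Form a layered network whose vertices record the states of the active nodes. An arc chooses a state $s$ for the next node $t$ that is compatible with the state of its parent, and has label $c_{t,s}$. Source–sink paths correspond to feasible choices of states. ∎

### 4.2 Acyclic hypergraphs

The recursion (3) is not yet a tree program, because its shape depends on the values chosen. We remove this dependence with a universal tree. Such trees are constructed in [16, 17]; the following simple version is enough here.

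A rooted tree is *binary* if each node has zero or two children. An *embedding* of one binary tree in another is a map $\varphi$ on the nodes that sends the two children of each inner node $x$ into the subtrees of different children of $\varphi(x)$.

**Lemma 5.** *For each $i\ge0$ there is a binary tree $U_i$ with $5^i$ nodes and a marked leaf, with the following property. Every binary tree with at most $2^i$ leaves, one of them marked, has an embedding in $U_i$ that sends marked leaf to marked leaf.*

*Proof.* Let $U_0$ be a single node. Build $U_{i+1}$ from five copies $C_1,\dots,C_5$ of $U_i$. Attach the roots of $C_2,C_3$ to the marked leaf of $C_1$, attach the roots of $C_4,C_5$ to the marked leaf of $C_3$, and keep the mark of $C_2$.

Let $D$ have at most $2^{i+1}$ leaves. Call a node of $D$ *large* if it has more than $2^i$ leaves below it. If there is no large node, embed $D$ in $C_2$. Otherwise let $x$ be the lowest large ancestor of the marked leaf. Deleting the proper descendants of $x$ leaves a tree with at most $2^i$ leaves, which we embed in $C_1$ with $x$ marked. The child subtree of $x$ containing the mark goes in $C_2$.

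If the other child subtree has no large node, it goes in $C_3$. Otherwise we cut it in the same way at a lowest large node, and embed the three parts in $C_3,C_4,C_5$. ∎

*Proof of Theorem 2.* Call a list of blocks a *symbol* if it has at most one element, or if it is a suffix of the list of root blocks or of a list of $a$-children. By Lemma 2 there are polynomially many symbols. The empty list is *terminal* with value $0$, and the list consisting of a block $(\{f\},0)$ is terminal with value $\chi^f$. The other symbols are split in two by the following rules:

- $(B_1,\dots,B_p)$ with $p\ge2$ splits into $(B_1)$ and $(B_2,\dots,B_p)$;
- for $a\in\{0,1\}$, a nonterminal symbol $(B)$ splits into the list of $a$-children of $B$ and the empty list.

A *derivation* is a binary tree obtained by starting from the list of root blocks and applying rules until all leaves are terminal. By (3), the sums of the leaf values of derivations form exactly $\mathcal S_G$. In a derivation, blocks with the same $u$ have disjoint families, so at most $(n+1)N$ blocks occur. Each accounts for at most two rule applications. Hence a derivation has at most $5N^2$ leaves.

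Let $T=U_i$ with $i=\lceil\log(5N^2)\rceil$. A state of a node $t$ assigns a symbol or a blank to $t$ and to each child of $t$, in one of four ways:

1. all entries are blank;
2. $t$ and one child have the same symbol, and the other child is blank;
3. the symbol of $t$ splits, by a rule, into the symbols of the children, in either order;
4. $t$ has a terminal symbol, and its children, if any, are blank.

In the last case $c_{t,s}$ is the value of the terminal symbol, and otherwise it is zero. The root of $T$ must assign to itself the list of root blocks. A pair of states on an edge is allowed if both assign the same entry to the lower end.

A feasible choice of states yields a derivation, by discarding the nodes of the first kind and suppressing those of the second. By Lemma 5, every derivation arises in this way. The program therefore generates $\mathcal S_G$. It can be constructed in polynomial time, and Proposition 2 completes the proof. ∎

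*Proof of Theorem 3.* We may assume $N\ge2$. In the bipartite incidence graph of a $\gamma$-acyclic hypergraph, every cycle of length at least six has at least two chords [1]. Such a graph is distance-hereditary [2], and hence has rank-width at most one [23]. This means that there is a tree $T$ with $O(N)$ nodes, maximum degree three and leaf set $V\cup E$, such that for each edge of $T$ the adjacency matrix between its two sides has rank at most one over $\mathrm{GF}(2)$.

Let $t,t'$ be adjacent in $T$. By the rank condition, all edges of $G$ on the side of $t'$ that contain nodes from the side of $t$ contain the same set $X_{tt'}$ of such nodes. Put $X_{tt'}=\emptyset$ if there is no such edge. If $t$ is an inner node, then $X_{tt'}$ is a union of some of the sets $X_{t''t}$, where $t''\ne t'$ ranges over the neighbors of $t$. If $t$ is a leaf $v\in V$, then $X_{tt'}\subseteq\{v\}$. If $t$ is a leaf $e\in E$, then $X_{tt'}=\emptyset$ and $X_{t't}=e$.

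Consequently the bits $\xi_{tt'}:=\prod_{v\in X_{tt'}}z_v$ satisfy local product rules. These rules determine all the bits from $(z_v)_{v\in V}$, by induction on the size of the side of $t$. Let a state of $t$ record the bits on both orientations of its incident edges, together with $z_v$ if $t=v\in V$, subject to the rules at $t$. Adjacent states must agree on their common bits. Each coordinate of $z$ can be read at its own leaf, so this program generates $\mathcal S_G$ with at most $2^6$ states per node. Now apply Lemma 4. ∎

## 5 The lower bound

Our hard instances encode labelings of a tree. Tree-structured instances are known to be quasi-polynomially hard for read-once and monotone branching programs [18, 24]. Those arguments cut a source–sink path at a suitable point, and a general TU formulation has no such path. We use a parity obstruction instead.

### 5.1 The hypergraphs and their faces

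Let $d\ge1$ and $k\ge2$, and let $T$ be the complete ternary rooted tree of height $d$. Let $V_t:=\{t\}\times[k]$ for $t\in T$, and let $V:=\bigcup_tV_t$. Form a rooted tree $\hat T$ on $V$ in which $(t,s+1)$ is a child of $(t,s)$, and $(t',1)$ is a child of $(t,k)$ whenever $t'$ is a child of $t$. The edges of the hypergraph $G_{d,k}$ are the node sets of the downward paths of $\hat T$ with at least two and at most $2k$ nodes.

Any numbering in which children precede their parents satisfies (1), so $G_{d,k}$ is $\beta$-acyclic. Its rank is $2k$. A downward path is determined by its lowest node and its length, so
$$N\le2k^2|T|\le3^{d+1}k^2.$$

**Theorem 4.** *There is a constant $k_0$ such that $\mathrm{tu}(\mathrm{MP}_{G_{d,k}})\ge k^{d/13}$ whenever $k\ge\max\{k_0,d^{12}\}$.*

Write $G=G_{d,k}$. A *labeling* is a map $\rho:T\to[k]$. Let $z^\rho\in\mathcal S_G$ be the point whose node variables vanish exactly at the nodes $(t,\rho(t))$.

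**Lemma 6.** *Let $\rho_1,\dots,\rho_q$ be labelings. Call a labeling admissible if, for each edge of $T$, it agrees with some $\rho_i$ at both ends. Then the all-ones vector $\mathbf 1$ and the points $z^\rho$ with $\rho$ admissible are the vertices of a face of $\mathrm{MP}_G$.*

*Proof.* For $p\in E$ with upper end $u$ and lower end $w$, let
$$g_{uw}(z):=z_{p\setminus\{u,w\}}-z_{p\setminus\{u\}}-z_{p\setminus\{w\}}+z_p.$$
On $\mathcal S_G$ this affine function equals $(1-z_u)(1-z_w)z_{p\setminus\{u,w\}}$, so it is nonnegative.

Requiring $g_{uw}=0$ whenever $u,w$ lie in the same $V_t$ allows at most one zero in each $V_t$. For adjacent $t,t'$, require also equality in the valid inequalities $z_{V_t\cup V_{t'}}\le z_{V_t}$ and $z_{V_t\cup V_{t'}}\le z_{V_{t'}}$. Then either every $V_t$ contains a zero or none does, so the remaining points are $\mathbf 1$ and the points $z^\rho$.

Finally, let $t'$ be a child of $t$. The function $g_{(t,s)(t',s')}$ vanishes at $\mathbf 1$, and is nonzero at $z^\rho$ exactly when $(\rho(t),\rho(t'))=(s,s')$. We set it to zero for every pair that is not used by any $\rho_i$. ∎

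### 5.2 A parity obstruction

Fix a TU formulation of $\mathrm{MP}_G$ of size $m$. Put
$$Q:=\{x:Ax\le b\},\qquad\pi(x):=Cx+c,\qquad\sigma(x):=b-Ax.$$
We use the standard facts that a totally unimodular system with integral right-hand side has an integral point in each nonempty face, and has an integral optimal dual solution for each integral objective with finite optimum [25, Chapter 19].

Choose integral points $x^0,x^\rho\in Q$ with $\pi(x^0)=\mathbf 1$ and $\pi(x^\rho)=z^\rho$, for every labeling $\rho$. For each $v\in V$, the maximum of $\pi(x)_v$ over $Q$ is $1$. Hence there is a vector $y^v\in\mathbb Z^m_{\ge0}$ with
$$
1-\pi(x)_v=\sum_{j\in[m]}y^v_j\,\sigma_j(x)\qquad\text{for all }x.\tag{5}
$$
For $v=(t,\rho(t))$ and $x=x^\rho$, the summands in (5) are nonnegative integers with sum one. Exactly one of them is nonzero, and both of its factors equal one. We denote its index by $J_t(\rho)\in[m]$. Our goal is to show that, for some leaf $t$, the map $J_t$ takes many values.

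Let $o$ be an inner node of $T$ with children $o_1,o_2,o_3$. For $h\in[3]$, let $\ell_h$ be a leaf in the subtree of $o_h$, and let $P_h$ be the node set of the path from $o_h$ to $\ell_h$. Put $W:=\{o\}\cup P_1\cup P_2\cup P_3$.

**Definition 2.** A *ring* of length $q\ge3$ consists of labelings $\rho_1,\dots,\rho_q$ and indices $h_1,\dots,h_q\in[3]$ such that, for each $i$ (modulo $q$):

- **(R1)** $\rho_i$ and $\rho_{i+1}$ agree on $P_{h_i}$, and $J_{\ell_{h_i}}(\rho_i)=J_{\ell_{h_i}}(\rho_{i+1})$;
- **(R2)** $\rho_{i'}(t)\ne\rho_i(t)$ for all $t\in P_{h_i}$ and all $i'\notin\{i,i+1\}$;
- **(R3)** $\rho_{i'}(o)\ne\rho_i(o)$ for all $i'\ne i$.

**Lemma 7.** *There is no ring of odd length.*

*Proof.* Given a ring, let $F$ be the face from Lemma 6, and let $v_i:=(\ell_{h_i},\rho_i(\ell_{h_i}))\in V$. We first show that
$$
\sum_{i=1}^q(1-z_{v_i})=2(1-z_{V_o})\qquad\text{for all }z\in\operatorname{aff}F.\tag{6}
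$$
The equation holds at $\mathbf 1$. Let $\rho$ be admissible. By (R3), there is a unique $i'$ with $\rho(o)=\rho_{i'}(o)$, and $\rho$ agrees with $\rho_{i'}$ at the children of $o$.

Fix $i$. By (R1) and (R2), each labeling of the ring agrees with $\rho_i$ everywhere on $P_{h_i}$ or nowhere on it. Following this path edge by edge, we see that the same is true of $\rho$. Therefore $z^\rho_{v_i}=0$ if and only if $i'\in\{i,i+1\}$. This happens for exactly two values of $i$, which proves (6).

The set $Q_F:=Q\cap\pi^{-1}(F)$ is a face of $Q$, and its affine hull contains
$$x^*:=x^0+\frac12\sum_{i=1}^q(x^{\rho_i}-x^0).$$
By total unimodularity there is an integral $x'$ with $\lfloor Ax^*\rfloor\le Ax'\le\lceil Ax^*\rceil$. In particular, $\sigma_j(x')=\sigma_j(x^*)$ whenever $\sigma_j(x^*)$ is an integer. The affine hull of $Q_F$ is defined by equations $\sigma_j=0$, so it contains $x'$. Thus $z':=\pi(x')$ is an integral point of $\operatorname{aff}F$.

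Fix $i$, and let $j$ satisfy $y^{v_i}_j>0$. By (5) and (R2), the slack $\sigma_j$ vanishes at $x^0$ and at $x^{\rho_{i'}}$ for all $i'\notin\{i,i+1\}$. By (R1), it has the same value at $x^{\rho_i}$ and $x^{\rho_{i+1}}$: one if $j=J_{\ell_{h_i}}(\rho_i)$, and zero otherwise. Hence $\sigma_j(x^*)=\sigma_j(x^{\rho_i})$ is an integer, and it equals $\sigma_j(x')$.

Now (5) gives $1-z'_{v_i}=1$ for every $i$. Substituting $z'$ in (6) shows that $q$ is even. ∎

### 5.3 Finding a ring of odd length

Let $\kappa_1,\kappa_2,\kappa_3$ be maps on the set of labelings, with disjoint ranges, such that $\kappa_h(\rho)$ determines both $J_{\ell_h}(\rho)$ and the restriction of $\rho$ to $P_h$. We call the values of $\kappa_h$ *keys of type $h$*.

The next lemma finds an odd ring when no key reveals much about the rest of $W$. Its proof compares the weights of degenerate and arbitrary closed walks. This method was developed for even cycles in [19], and with degree weights in [20, 21]. Here a bound on the least eigenvalue makes it work for odd cycles.

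**Lemma 8.** *Let $\Omega$ be a nonempty set of labelings on which at most $M$ keys occur in total. Suppose that, for each occurring key of type $h$, each $t\in W\setminus P_h$ and each $s\in[k]$, at most a fraction $\delta$ of the labelings in $\Omega$ with that key satisfy $\rho(t)=s$. If $q\ge4\log M$ is odd and $8q^2|W|\delta<1$, then there is a ring of length $q$.*

*Proof.* Note that $M\ge3$ and $q\ge7$. Form a multigraph on the occurring keys, in which each $\rho\in\Omega$ contributes a triangle on $\kappa_1(\rho),\kappa_2(\rho),\kappa_3(\rho)$, with its three edges colored $\rho$. Give an edge with ends $\kappa,\kappa'$ the weight $(\deg\kappa\cdot\deg\kappa')^{-1/2}$, and let $R$ be the weighted adjacency matrix. The weight of a walk is the product of its edge weights, so the closed walks of length $q$ have total weight $\operatorname{tr}R^q$.

Let $\lambda_u$ denote the eigenvalues of $R$, and let $\Lambda:=\sum_u|\lambda_u|^q$.

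**Claim 1.** *We have $\operatorname{tr}R^q\ge\Lambda/2$, and $\sum_u|\lambda_u|^p\le2\Lambda$ for all $p\ge q-4$.*

*Proof of claim.* Conjugating $R$ by the diagonal matrix with entries $\sqrt{\deg\kappa}$ gives the transition matrix of the simple random walk. Hence $1$ is an eigenvalue, $\|R\|=1$, and $\Lambda\ge1$.

For a real function $\phi$ on the keys, the values $\phi_1,\phi_2,\phi_3$ on a triangle satisfy
$$2(\phi_1\phi_2+\phi_2\phi_3+\phi_3\phi_1)\ge-(\phi_1^2+\phi_2^2+\phi_3^2).$$
A key $\kappa$ lies in $(\deg\kappa)/2$ of the triangles contributed by $\Omega$. Summing over these triangles shows that $\lambda_u\ge-1/2$ for all $u$. As $2^q\ge M^4$, we get
$$\operatorname{tr}R^q\ge\Lambda-2M2^{-q}\ge\Lambda/2.$$
Finally, Hölder's inequality gives $\sum_u|\lambda_u|^{q-4}\le M^{4/q}\Lambda^{1-4/q}\le2\Lambda$, and larger exponents only decrease the sum. ◇

For $t\in W$ and $s\in[k]$, let $X_{t,s}$ be the weighted adjacency matrix of the edges whose color $\rho$ satisfies $\rho(t)=s$. If $t\in P_h$, we include only the edges with no end of type $h$. For $t\in P_h$, let $\Delta_{t,s}$ be the diagonal $0/1$ matrix that selects the keys of type $h$ prescribing $\rho(t)=s$, and put $Y_{t,s}:=R\Delta_{t,s}R$. All these matrices are symmetric.

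**Claim 2.** *We have $\|\sum_sX_{t,s}^2\|\le\delta$ for $t\in W$, and $\|\sum_sY_{t,s}^2\|\le\delta$ for $t\in W\setminus\{o\}$.*

*Proof of claim.* From a given key, the random walk takes an edge whose color is uniform among the labelings in $\Omega$ with that key. After the conjugation above, a row sum of $\sum_sX_{t,s}^2$ is the probability that two consecutive steps use edges of $X_{t,s}$ for the same $s$. The first step fixes $s$ and ends at a key of some type $h'$ with $t\notin P_{h'}$. By hypothesis, the second step then succeeds with probability at most $\delta$. Thus the spectral radius, which equals the norm, is at most $\delta$.

Now let $t\in P_h$. A walk counted by $\Delta_{t,s}R^2\Delta_{t,s}$ starts at a key that fixes $s$. It moves to a key of a type other than $h$, and then takes an edge whose color satisfies $\rho(t)=s$. The same reasoning gives $\|\sum_s\Delta_{t,s}R^2\Delta_{t,s}\|\le\delta$. Multiplying by $R$ on both sides proves the second bound. ◇

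**Claim 3.** *Let $(X_s)$ and $(Y_s)$ be families of symmetric matrices with $\|\sum_sX_s^2\|\le\delta$ and $\|\sum_sY_s^2\|\le\delta$. If $a,a'\ge0$ are integers with $p:=a+a'\ge q-4$, then*
$$\sum_s\operatorname{tr}(X_sR^aY_sR^{a'})\le2\delta\Lambda.$$

*Proof of claim.* Work in an orthonormal eigenbasis of $R$. We use the inequality $|\lambda_w|^a|\lambda_u|^{a'}\le(a|\lambda_w|^p+a'|\lambda_u|^p)/p$ and the symmetry of $X_s$ and $Y_s$ to obtain
$$
\operatorname{tr}(X_sR^aY_sR^{a'})
\le\sum_{u,w}\frac{(X_s)_{uw}^2+(Y_s)_{uw}^2}{2}\,|\lambda_w|^a|\lambda_u|^{a'}
\le\sum_u\frac{(X_s^2)_{uu}+(Y_s^2)_{uu}}{2}\,|\lambda_u|^p.
$$
Sum over $s$ and apply Claim 1. ◇

Consider a closed walk of length $q$. Let $\rho_i$ be the color of its $i$th edge, and let $h_i$ be the type of the key between edges $i$ and $i+1$. Then (R1) holds. If (R2) or (R3) fails, one of the following occurs for some $s\in[k]$.

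1. Condition (R3) fails. Then two different steps of the walk use edges of $X_{o,s}$.
2. We have $\rho_{i'}(t)=\rho_i(t)=s$ for some $t\in P_{h_i}$ and $i'\notin\{i,i+1\}$, and edge $i'$ has no end of type $h_i$. Then steps $i,i+1$ are counted by $Y_{t,s}$, and step $i'$ by $X_{t,s}$.
3. The same equality holds, but edge $i'$ has an end of type $h_i$. Then keys selected by $\Delta_{t,s}$ occur at two different positions of the walk. These positions are not consecutive, since adjacent keys have different types. Hence two disjoint pairs of steps are counted by $Y_{t,s}$.

There are at most $2q^2|W|$ ways to choose the node $t$, the case and the two positions. For each choice, the total weight of the walks concerned is bounded by a sum of traces as in Claim 3, with $p=q-2$, $q-3$ or $q-4$. By Claims 2 and 3, the closed walks that do not give a ring have total weight at most
$$4q^2|W|\delta\Lambda<\Lambda/2.$$
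By Claim 1, some closed walk gives a ring. ∎

### 5.4 The size of a TU formulation

By Lemmas 7 and 8, at each inner node of $T$ one of the three keys must reveal information from outside its own subtree. We now accumulate this information along the height of the tree.

*Proof of Theorem 4.* Choose $k_0$ so that all $k\ge k_0$ satisfy
$$\ln k\ge26\qquad\text{and}\qquad 40000\,(\log k)^2<k^{1/12}.$$
We may assume that $m\le k^d$. Let $\rho$ be a uniformly random labeling, and write $\rho_S$ for its restriction to $S\subseteq T$. Mutual information is denoted by $I$ and measured with natural logarithms. Put $\eta:=\frac12\ln k-1$.

**Claim 4.** *For each node $o$ of $T$ of height $i$, the subtree of $o$ contains a leaf $\ell$ and a set $S$ such that $S$ contains the path from $o$ to $\ell$, $|S|\le(i+1)^2$, and*
$$I(J_\ell(\rho);\rho_S)\ge i\eta/6.$$

*Proof of claim.* For $i=0$, take $\ell=o$ and $S=\{o\}$. Let $i\ge1$, and let $\ell_h,S_h$ be given by induction for the children $o_h$ of $o$. Define $P_h$ and $W$ as in Section 5.2. Then $P_h\subseteq S_h$, $|S_h|\le i^2$ and $|W|=3i+1$. We use the keys
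$$\kappa_h(\rho):=\big(h,\ J_{\ell_h}(\rho),\ \rho_{S_h}\big).$$
For a key $\kappa$ of type $h$, let $p_{t,s}(\kappa):=\Pr[\rho(t)=s\mid\kappa_h(\rho)=\kappa]$. Call a labeling $\rho$ *$h$-exposed* if $p_{t,\rho(t)}(\kappa_h(\rho))>k^{-1/2}$ for some $t\in W\setminus P_h$.

We first show that $\Pr[\rho\text{ is }h\text{-exposed}]\ge1/6$ for some $h$. Suppose not. Then more than half of all labelings are not exposed for any $h$. Starting from this set, repeat the following step while possible: if a key still occurs, but fewer than one sixth of all labelings with that key remain, delete the remaining ones.

Each key is treated at most once. For each type, the deletions therefore remove at most one sixth of all labelings, so a nonempty set $\Omega$ remains. This set satisfies the hypothesis of Lemma 8 with $\delta=6k^{-1/2}$. The number of keys is at most $3mk^{d^2}\le k^{3d^2}=:M$. The least odd integer $q\ge4\log M$ is at most $14d^2\log k$, and $|W|\le4d$. Since $d^5\le k^{5/12}$,
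$$8q^2|W|\delta\le37632\,d^5(\log k)^2k^{-1/2}<1.$$
Lemma 8 now gives a ring of odd length, contradicting Lemma 7.

Fix $h$ with $\Pr[\rho\text{ is }h\text{-exposed}]\ge1/6$. For $t\in W\setminus P_h$, and with $p_{t,s}$ evaluated at $\kappa_h(\rho)$, we have
$$I(\kappa_h(\rho);\rho(t))=\mathbb E\sum_{s\in[k]}\Big(p_{t,s}\ln(kp_{t,s})-p_{t,s}+\frac1k\Big).$$
Each summand is nonnegative, and it is at least $\eta\,p_{t,s}$ when $p_{t,s}>k^{-1/2}$. By the union bound,
$$\sum_{t\in W\setminus P_h}I(\kappa_h(\rho);\rho(t))\ge\eta\,\Pr[\rho\text{ is }h\text{-exposed}]\ge\eta/6.$$

Set $\ell:=\ell_h$ and $S:=S_h\cup W$, so that $|S|\le i^2+2i+1$. The sets $S_h$ and $W\setminus P_h$ are disjoint, and the coordinates of $\rho$ are independent. The chain rule thus gives
$$
\begin{aligned}
I(J_\ell(\rho);\rho_S)&=I(J_\ell(\rho);\rho_{S_h})+I(\kappa_h(\rho);\rho_{W\setminus P_h})\\
&\ge\frac{(i-1)\eta}6+\sum_{t\in W\setminus P_h}I(\kappa_h(\rho);\rho(t))\ \ge\ \frac{i\eta}6.
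\end{aligned}
$$
This proves the claim. ◇

Apply Claim 4 at the root of $T$. Since $J_\ell$ takes at most $m$ values, we obtain
$$\ln m\ge\frac{d\eta}6\ge\frac d{13}\ln k,$$
where the last step uses $\ln k\ge26$. ∎

The main theorem now follows by a choice of parameters.

*Proof of Theorem 1.* The upper bound is Proposition 1. For the lower bound, let
$$d:=\Big\lfloor\tfrac13\log_3N\Big\rfloor,\qquad k:=\Big\lfloor\tfrac12\min\{r,N^{1/3}\}\Big\rfloor.$$
The hypergraph $G_{d,k}$ has rank at most $r$, and has at most $3^{d+1}k^2\le N$ nodes and edges. We have $d\le\frac14\log N$ and $r\ge(\log N)^{12}$, so $k\ge\max\{k_0,d^{12}\}$ for large $N$. Moreover, $r\le N$ implies $\log k=\Omega(\log r)$. Theorem 4 gives $\tau(N,r)\ge k^{d/13}=N^{\Omega(\log r)}$. ∎
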